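\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Resolvent-Optimal Splitting Schemes for Monotone Stochastic Generalized Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study monotone inclusions $0\in A(x)+B(x)$ in which $A$ is observed through unbiased samples with state-dependent variance and $B$ through its resolvent. For Lipschitz $A$, Cui and Shanbhag proved a.s.\ convergence of a variance-reduced splitting scheme. On bounded domains, they obtained a gap of $\epsilon$ from $\OO(1/\epsilon)$ resolvents and $\OO(1/\epsilon^{2+\delta})$ samples. We show that such guarantees need no continuity of $A$, no bounded domain, and no steplength restriction. If $A$ varies by at most $h(s)$ over distance $s$, with $h$ concave, and a solution lies within distance $R$, then a {\em stochastic Douglas--Rachford sliding} scheme ({\bf SDRS}) attains a gap of $\epsilon$ with $\OO(Rh(R)/\epsilon)$ resolvents and $\OO(1/\epsilon^2)$ samples. We prove that its resolvent and sample complexities are both optimal up to absolute constants, for every $h$. Schemes that sample at a bounded number of points per resolvent, such as mini-batch extragradient schemes, can require quadratically more resolvents. We also obtain the optimal number of resolvents in strongly monotone regimes with affine $h$, and for making the residual small when $A$ is H\"older continuous.
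\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} optimality and equilibrium conditions ask for a zero of the sum of two monotone maps. Under uncertainty one of the maps is usually an expectation, which leads to the stochastic generalized equation
\begin{align}\tag{SGE}
0\in T(x)\triangleq A(x)+B(x),\qquad A(x)\triangleq\E[A(x,\omega)],\qquad x\in\Real^n .
\end{align}
A splitting scheme for (SGE) consumes two resources: samples of $A$ and evaluations of the resolvent $(\Id+\gamma B)^{-1}$. When $B$ is the normal cone $\mathcal N_\X$ of a convex set, the resolvent is the projection onto $\X$, which may cost far more than a sample.

Cui and Shanbhag~\cite{CS} economize on resolvents by running Tseng's scheme~\cite{Tseng} with growing batches. They assume that $A$ is $L$-Lipschitz and that the steplength is at most $1/(2L)$. Their iterates converge a.s. If $\mathrm{dom}(T)$ is bounded, the expected gap after $K$ resolvents is $\OO(1/K)$, and a gap of $\epsilon$ costs $\OO(1/\epsilon^{2+\delta})$ samples for any $\delta>0$. Under strong monotonicity the rate is linear.

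In this paper, we determine how many resolvents are actually needed. The answer depends on how much $A$ varies across the region of interest, however abruptly it does so. We measure this as follows.

\begin{definition}[{\bf Modulus}]
A modulus is a continuous, concave, non-decreasing function $h:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. The map $A:\Real^n\rightrightarrows\Real^n$ has modulus $h$ if $\|a-a'\|\le h(\|x-x'\|)$ whenever $a\in A(x)$ and $a'\in A(x')$. For $R,\epsilon>0$, let $r(\epsilon)$ be the unique solution of $r\,h(r)=\epsilon$, and let
\[
\Lambda(R,\epsilon)\triangleq R^2/r(\epsilon)^2 .
\]
\end{definition}
The setting of~\cite{CS} is $h(s)=Ls$. Since $h(0)>0$ is allowed, $A$ may be discontinuous and set-valued.

\subsection{Two motivating examples}
\noindent{\em (a) Games with nonsmooth expected costs.} In the leader--follower game of~\cite[Sec.~I-A]{CS}, eliminating the follower adds a convex piecewise affine term to each leader's cost. If the follower's data are random, the expected subdifferential of this term generally has no tractable resolvent, so it has to be placed in $A$. When the remaining terms have Lipschitz gradients, $A$ has a modulus $h(s)=Ls+M$.

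\noindent{\em (b) Steep but bounded terms.} Smoothing such a term with a parameter $\beta$ gives $h(s)=Ls+\min\{s/\beta,M\}$. The Lipschitz theory now applies, but its resolvent count is proportional to $L+1/\beta$. In contrast, $h(R)\le LR+M$ for every $\beta$.

\subsection{Related work}
\begin{table}[t]
\centering
\caption{Resolvents needed for an expected gap of $\epsilon$, up to constants. In every row the optimal number of samples is $\Lambda(R,\epsilon)+\sigma_R^2R^2/\epsilon^2$, where $\sigma_R$ is the noise level \eqref{sigmaR}.}
\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
\hline
Modulus $h(s)$ & Mini-batch extragradient-type schemes & ({\bf SDRS}), and lower bound\\ \hline
$Ls$ & $LR^2/\epsilon$ & $LR^2/\epsilon$\\
$\min\{Ls,M\}$ & $\min\{LR^2/\epsilon,\ M^2R^2/\epsilon^2\}$ & $\min\{LR^2,MR\}/\epsilon$\\
$Ls^\alpha$, $0<\alpha<1$ & $(LR^{1+\alpha}/\epsilon)^{2/(1+\alpha)}$ & $LR^{1+\alpha}/\epsilon$\\
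$Ls+M$ & $LR^2/\epsilon+M^2R^2/\epsilon^2$ & $(LR^2+MR)/\epsilon$\\
general & $\Lambda(R,\epsilon)$ & $Rh(R)/\epsilon$\\ \hline
\end{tabular}
\end{table}

\noindent{\em (a) Extragradient-type schemes.} Growing batches are also used in~\cite{IJOT,BMSV}. For variational inequalities on compact sets with $h(s)=Ls+M$ and variance $\sigma^2$, stochastic mirror-prox~\cite{JNT} needs $\OO(LR^2/\epsilon+(M^2+\sigma^2)R^2/\epsilon^2)$ samples and as many projections. Batching removes $\sigma$ from the projection count but leaves $L$ and $M$. H\"older maps are treated in~\cite{SGDTA}, optimal strongly monotone rates in~\cite{KLL}, and state-dependent variance in~\cite{NO,AMW}. Regularization and smoothing give a.s.\ convergence for non-Lipschitz variational inequalities, with slower rates~\cite{YNS}.

\noindent{\em (b) Residual guarantees.} Recursive regularization~\cite{AZ,CL} makes the residual of a Lipschitz problem smaller than $\epsilon$ with $\tilde\OO(1/\epsilon^2)$ samples. Ji, Lan, and Zhu~\cite{JLZ} and Alacaoglu~\cite{Ala} recently extended this to constrained problems. Their schemes project at every step, so the number of projections grows at least linearly in $L$.

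\noindent{\em (c) Sliding schemes.} Taking many cheap steps between calls to an expensive oracle is the sliding idea of Lan~\cite{Lan}; a primal-dual version appears in~\cite{LLZ}. The closest result to ours is due to Thekumparampil et al.~\cite{MOPES}. They minimize a nonsmooth Lipschitz convex function with $\OO(1/\epsilon)$ projections and $\OO(1/\epsilon^2)$ stochastic subgradients, by applying Nesterov's acceleration to a smoothed objective. Mirror-prox sliding~\cite{LO} similarly accelerates a gradient component of a variational inequality. It has been applied to penalized consensus constraints in nonsmooth saddle-point problems~\cite{KRYG}; see~\cite{NG} for sliding with H\"older-smooth components. A general maximal monotone $B$ has no potential to smooth and accelerate, and we use a different mechanism. Proximal steps can also be skipped at random under strong monotonicity and cocoercivity-type conditions~\cite{ProxSkip,ZCSL}.

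\subsection{Gaps and resolution}
\begin{enumerate}
\item[(i)] {\em Dependence on smoothness.} The resolvent counts that we know of for general instances of (SGE) grow with the Lipschitz constant and reach $1/\epsilon^2$ for discontinuous $A$. We obtain $\OO(Rh(R)/\epsilon)$ for every modulus (Table~\ref{tab}).
\item[(ii)] {\em Steplengths and domains.} In~\cite{CS}, the steplength depends on $L$ and the monotone rate needs a bounded domain. The authors suggest that weaker rates may be possible without problem parameters. We obtain a.s.\ convergence and the full $\OO(1/K)$ rate for every steplength, on possibly unbounded domains.
\item[(iii)] {\em Optimality in resolvents.} The classical lower bounds count evaluations of $A$. They do not limit a scheme that queries $A$ many times between resolvents. We give lower bounds that hold even when $A$ is known.
\end{enumerate}

\subsection{Outline and contributions}
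Section~\ref{sec:back} collects background. Section~\ref{sec:split} introduces ({\bf SDRS}) and proves its a.s.\ convergence (Theorem~\ref{thm:as}). The main result is Theorem~\ref{thm:main}: an expected gap of order $\epsilon$ is reached with
\begin{align}\label{headline}
\left\lceil\frac{Rh(R)}{\epsilon}\right\rceil\ \mbox{resolvents}\qquad\mbox{and}\qquad
\OO\left(\Lambda(R,\epsilon)+\frac{\sigma_R^2R^2}{\epsilon^2}\right)\ \mbox{samples}.
\end{align}
Theorems~\ref{thm:strong} and~\ref{thm:res} treat strongly monotone maps and the residual. Section~\ref{sec:lower} shows that neither count in \eqref{headline} can be improved, and that the middle column of Table~\ref{tab} cannot be improved by any choice of batch sizes.

\subsection{Comments on the scope}
For variational inequalities with the standard moduli, our sample bounds have the orders known from~\cite{JNT,KLL,JLZ}. The contribution is to attain them with the least possible number of resolvents, for any maximal monotone $B$. As in~\cite{CS}, $A$ is sampled at points that may lie outside $\mathrm{dom}(B)$. We assume unbiased samples throughout and do not pursue the relaxation of this requirement that~\cite{CS} discusses for strongly monotone maps.

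\section{Background}\label{sec:back}
\noindent(a) {\em Douglas--Rachford splitting}~\cite{LM}. The iteration
\begin{align}\tag{DRS}
v_k:=(\Id+\gamma A)^{-1}(z_k),\qquad y_k:=(\Id+\gamma B)^{-1}(2v_k-z_k),\qquad z_{k+1}:=z_k+y_k-v_k
\end{align}
needs neither continuity nor a small $\gamma$. However, the resolvent of $A$ is unavailable, and estimating it to accuracy $1/K$ in each of $K$ iterations would take about $K^3$ samples. Our analysis never requires these subproblems to be solved to such accuracy.

\noindent(b) {\em Error measures.} Given a starting point $x_0$ and $R>0$, let $\Y\triangleq\{y:\|y-x_0\|\le R\}$ and
\[
G_R(x)\triangleq\sup_{y\in\Y}\ \sup_{\zeta\in T(y)}\ip{\zeta}{x-y},\qquad \res(x)\triangleq\inf_{\zeta\in T(x)}\|\zeta\| .
\]
If $\mathrm{dom}(T)\subseteq\Y$, then $G_R$ is the Fitzpatrick gap function~\cite{BD} used in~\cite{CS}. Otherwise it is the usual restricted gap~\cite{Nes}. It is nonnegative when $\Y$ contains a solution.

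\noindent(c) {\em Standard facts}~\cite{BC}. A maximal monotone map has a closed graph, convex values, and firmly nonexpansive resolvents. The sum of two such maps is maximal monotone if one has full domain. If $T$ is maximal monotone, $0\in T(p)$, and $p^+=(\Id+\lambda T)^{-1}(x)$, then firm nonexpansiveness gives
\begin{align}\label{firm}
\|p^+-p\|^2+\|p^+-x\|^2\le\|x-p\|^2 .
\end{align}
For a modulus $h$, the ratio $h(s)/s$ is non-increasing. Hence, for $r>0$ and $s\ge0$,
\begin{align}\label{conc}
h(r)\min\{1,s/r\}\le h(s)\le h(r)\max\{1,s/r\}.
\end{align}
It follows that $r(c\epsilon)\le c\,r(\epsilon)$ for $c\ge1$, and that $Rh(R)/\epsilon\le\Lambda(R,\epsilon)$ when $\epsilon\le Rh(R)$.

\begin{lemma}[{\bf Robbins--Siegmund}~\cite{RS}]\label{lem:RS}
Let $V_k,\delta_k\ge0$ be adapted to $\{\F_k\}$ and satisfy $\E[V_{k+1}\mid\F_k]\le(1+\alpha_k)V_k-\delta_k$, where the constants $\alpha_k\ge0$ are summable. Then a.s.\ $V_k$ converges and $\sum_k\delta_k<\infty$.
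\end{lemma}

\section{Stochastic Douglas--Rachford Sliding Schemes}\label{sec:split}
\subsection{Scheme and assumptions}
The following two assumptions hold throughout this section.

\begin{assumption}\label{as:op}
The maps $A$ and $B$ are maximal monotone, $\mathrm{dom}(A)=\Real^n$, $A$ has modulus $h$, and $\X^*\triangleq T^{-1}(0)\ne\emptyset$.
\end{assumption}

\begin{assumption}\label{as:noise}
An oracle call at a point $x$ returns a sample $\hat A(x)=a+w$, where $x$ and $a\in A(x)$ are determined by the history before the call. Conditionally on that history, $w$ has mean zero and second moment at most $\nu_1^2\|x\|^2+\nu_2^2$.
\end{assumption}

This is the noise model of~\cite{CS}. By convexity of $A(x)$, the mean of $N$ samples at $x$ equals $a+w$ with $a\in A(x)$ and $\E\|w\|^2\le(\nu_1^2\E\|x\|^2+\nu_2^2)/N$. We write
\begin{align}\label{sigmaR}
\sigma_R^2\triangleq\nu_2^2+2\nu_1^2(\|x_0\|+2R)^2 .
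\end{align}

Choose $x_0,z_0\in\Real^n$, $\gamma>0$, and positive integers $N_k$. Let $\eta_k\triangleq\gamma/N_k$ and $\hat F_k(x)\triangleq\hat A(x)+(x-z_k)/\gamma$, with a fresh sample at each evaluation. Iteration $k$ starts from $u_{k,0}:=x_k$ and reads
\begin{align}\tag{\bf SDRS}
\begin{aligned}
v_{k,t}&:=u_{k,t}-\eta_k\hat F_k(u_{k,t}),\qquad u_{k,t+1}:=u_{k,t}-\eta_k\hat F_k(v_{k,t}),\qquad 0\le t<N_k,\\
x_{k+1}&:=u_{k,N_k},\qquad \bar v_k:=\tfrac1{N_k}\textstyle\sum_{t}v_{k,t},\\
y_k&:=(\Id+\gamma B)^{-1}(2\bar v_k-z_k),\qquad z_{k+1}:=z_k+y_k-\bar v_k .
\end{aligned}
\end{align}
The averaged output is $\bar y_K\triangleq\frac1K\sum_{k<K}y_k$. An iteration uses one resolvent and $2N_k$ samples, exactly as in~\cite{CS}. The difference is that the samples drive $N_k$ short extragradient steps~\cite{Kor} instead of being averaged at two fixed points. The inner sequence is never restarted, so its error terms telescope across iterations.

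We drop the index $k$ from inner iterates and write $\hat A(u_t)=a_t+w_t$ and $\hat A(v_t)=a_t'+w_t'$. Let $\F_k$ be the history before iteration $k$, and let
\[
b_k\triangleq(2\bar v_k-z_k-y_k)/\gamma\in B(y_k).
\]
We call $(x^*,a^*)$ a {\em solution pair} if $a^*\in A(x^*)$ and $-a^*\in B(x^*)$. To accommodate restarts, the lemmas below allow $x_0$, $z_0$, the solution pair, and an additive constant in $A$ to be square-integrable and $\F_0$-measurable. In statements about $G_R$ or a.s.\ convergence, $x_0$ and $A$ are deterministic. Since $A$ grows at most linearly, all iterates are square-integrable.

\subsection{Convergence analysis under merely monotone $A$}
Fix $L,M\ge0$ with $h(s)\le Ls+M$ for all $s$. By \eqref{conc}, $(L,M)=(h(r)/r,h(r))$ is a valid choice for every $r>0$. Define
\begin{gather*}
\Phi_k(y,a)\triangleq\|x_k-y\|^2+\|z_k-y-\gamma a\|^2,\qquad
Q_k(y)\triangleq\frac1{N_k}\sum_t\|v_t-y\|^2,\qquad D_k\triangleq\sum_t\|u_t-v_t\|^2,\\
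\Err_k(y)\triangleq4\eta_k^2\sum_t\left(M^2+\|w_t\|^2+\|w_t'\|^2\right)-\tfrac34D_k-2\eta_k\sum_t\ip{w_t'}{v_t-y}.
\end{gather*}
The first lemma holds on every sample path. For later use it includes a strong monotonicity constant $\mu\ge0$, meaning that $\ip{a-a'}{x-x'}\ge\mu\|x-x'\|^2$ on the graph of $A$.

\begin{lemma}\label{lem:path}
Suppose $N_k\ge4(1+\gamma L)$. Then for all $y\in\Real^n$ and $a\in A(y)$,
\begin{align}
Q_k(y)&\le\Phi_k(y,a)+\Err_k(y),\label{Qbound}\\
2\gamma\ip{a+b_k}{y_k-y}+2\gamma\mu Q_k(y)+Q_k(y_k)&\le\Phi_k(y,a)-\Phi_{k+1}(y,a)+\Err_k(y).\label{key}
\end{align}
\end{lemma}
\begin{proof}
Let $f_t$ and $f_t'$ be the sampled values of $\hat F_k$ at $u_t$ and $v_t$. Expanding the square and using $u_t-v_t=\eta_kf_t$ gives
\begin{align}\label{EG}
2\eta_k\ip{f_t'}{v_t-y}=\|u_t-y\|^2-\|u_{t+1}-y\|^2+\eta_k^2\|f_t'-f_t\|^2-\|u_t-v_t\|^2 .
\end{align}
We have $\|f_t'-f_t\|\le(L+1/\gamma)\|u_t-v_t\|+M+\|w_t\|+\|w_t'\|$ and $\eta_k(L+1/\gamma)\le\frac14$. Therefore
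\[
\eta_k^2\|f_t'-f_t\|^2\le\tfrac14\|u_t-v_t\|^2+4\eta_k^2\left(M^2+\|w_t\|^2+\|w_t'\|^2\right).
\]
Put $p\triangleq\bar v_k-y$, $q\triangleq y_k-y$, and $d\triangleq z_k-y-\gamma a$. Then $\gamma(f_t'-w_t')=\gamma(a_t'-a)+(v_t-y)-d$. Summing \eqref{EG} over $t$ and using the monotonicity of $A$, we obtain
\begin{align}\label{inner}
2(1+\gamma\mu)Q_k(y)-2\ip dp\le\|x_k-y\|^2-\|x_{k+1}-y\|^2+\Err_k(y).
\end{align}
Since $2\ip dp\le\|d\|^2+\|p\|^2\le\|d\|^2+Q_k(y)$, this proves \eqref{Qbound}.

For the outer step, $\gamma(a+b_k)=2p-d-q$ and $z_{k+1}-y-\gamma a=d+q-p$. Expanding both sides verifies that
\begin{align}\label{outer}
2\gamma\ip{a+b_k}{q}+\|q-p\|^2-2\|p\|^2+2\ip dp=\|d\|^2-\|d+q-p\|^2 .
\end{align}
When \eqref{inner} and \eqref{outer} are added, the terms $\ip dp$ cancel. Finally, $Q_k(x)=Q_k(\bar v_k)+\|\bar v_k-x\|^2$ for every $x$, so
\[
2Q_k(y)-2\|p\|^2+\|q-p\|^2=Q_k(\bar v_k)+Q_k(y_k)\ge Q_k(y_k).
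\]
This proves \eqref{key}.
\end{proof}

Inequality \eqref{Qbound} controls the state-dependent noise without a bounded domain. Given a solution pair and a constant $R>0$, let $\sigma$ be a constant with
\begin{align}\label{sigma}
\sigma^2\ge\nu_2^2+2\nu_1^2\max\{R^2,\E\|x^*\|^2\}.
\end{align}
With the convention $0/0=0$, set
\[
\varrho^2\triangleq R^2\left(1+\frac{\nu_2^2+2\nu_1^2\|x^*\|^2}{\sigma^2}\right),\qquad
V_k\triangleq\varrho^2+\Phi_k(x^*,a^*),\qquad
\theta_k\triangleq\frac{\gamma^2(4M^2+12\sigma^2)}{R^2N_k}.
\]
Then $\varrho^2\ge R^2$ and $\E\varrho^2\le2R^2$, and the variance of a sample at $x$ is at most $(\sigma^2/R^2)(\varrho^2+\|x-x^*\|^2)$.

\begin{lemma}\label{lem:noise}
Suppose $N_k\ge4(1+\gamma L)$ and $\theta_k\le\frac12$. Then
\begin{gather}
\E[\Err_k(x^*)+\tfrac12D_k\mid\F_k]\le2\theta_kV_k,\qquad
\E\Big[\eta_k^2\sum_t\|w_t'\|^2\,\Big|\,\F_k\Big]\le\tfrac16\theta_kV_k,\label{noise}\\
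\E[V_{k+1}+Q_k(y_k)+\tfrac12D_k\mid\F_k]\le(1+2\theta_k)V_k.\label{fejer}
\end{gather}
\end{lemma}
\begin{proof}
Write $\E_k$ for $\E[\,\cdot\mid\F_k]$. Let $P\triangleq\varrho^2+\E_kQ_k(x^*)$, which is finite, and $\beta\triangleq\gamma^2\sigma^2/(R^2N_k)\le\theta_k/12$. The variance bound and $\|u_t-x^*\|^2\le2\|v_t-x^*\|^2+2\|u_t-v_t\|^2$ give
\[
\eta_k^2\sum_t\E_k\|w_t'\|^2\le\beta P,\qquad
\eta_k^2\sum_t\E_k\|w_t\|^2\le2\beta P+\frac{2\beta}{N_k}\E_kD_k .
\]
The inner products in $\Err_k(x^*)$ have conditional mean zero. Since $P\ge R^2$ and $8\beta/N_k\le\frac14$, it follows that $\E_k[\Err_k(x^*)+\frac12D_k]\le\theta_kP$. By \eqref{Qbound}, $P\le V_k+\theta_kP$, and hence $P\le2V_k$. This proves \eqref{noise}. Monotonicity of $B$ gives $\ip{a^*+b_k}{y_k-x^*}\ge0$, so \eqref{fejer} follows from \eqref{key}.
\end{proof}

\begin{theorem}[{\bf a.s.\ convergence of (SDRS)}]\label{thm:as}
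Let $\gamma>0$ be arbitrary and suppose $\sum_k1/N_k<\infty$. Then $\{x_k\}$ and $\{y_k\}$ converge a.s.\ to a common point of $\X^*$.
\end{theorem}
\begin{proof}
{\em Step 1: Fej\'er property.} Take $R=1$. For any fixed solution pair, $\{\theta_k\}$ is summable and Lemma~\ref{lem:noise} applies for all large $k$. By Lemma~\ref{lem:RS}, $\Phi_k(x^*,a^*)$ converges a.s. Its square root is the distance from $(x_k,z_k)$ to $(x^*,x^*+\gamma a^*)$. Passing through a countable dense set of solution pairs, as in~\cite{CP}, we conclude that a.s.\ it converges for all solution pairs simultaneously.

Taking expectations in \eqref{fejer} shows that $\sup_k\E V_k<\infty$ and $\sum_k\E[Q_k(y_k)+D_k]<\infty$. Let $W_k\triangleq\max_{t\le N_k}\|\eta_k\sum_{i<t}w_i'\|$. Doob's inequality and \eqref{noise} give $\sum_k\E W_k^2<\infty$. Hence $Q_k(y_k)$, $D_k$, and $W_k$ tend to zero a.s. Fix a sample path with all these properties. On it, $\{(x_k,z_k)\}$ is bounded.

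{\em Step 2: each inner trajectory shrinks to a point.} For $0\le t'\le t\le N_k$,
\begin{align}\label{drift}
u_t-u_{t'}=-\frac1{N_k}\sum_{t'\le i<t}(\gamma a_i'+v_i-z_k)-\eta_k\sum_{t'\le i<t}w_i' .
\end{align}
Since $\|v_i-u_i\|\le\sqrt{D_k}$ and $A$ grows at most linearly, $\|\gamma a_i'+v_i-z_k\|\le C(1+\|u_i\|)$ with $C$ independent of $k$ and $i$. The discrete Gronwall inequality gives $1+\|u_t\|\le e^C(1+\|x_k\|+W_k)$. Thus $u_t$, $v_t$, and $a_t'$ are bounded uniformly in $k$ and $t$, and for some $C'$,
\[
\|u_t-u_{t'}\|\le C'|t-t'|/N_k+2W_k .
\]
Fix $\delta\in(0,1)$. For large $k$ and each $t\le N_k$, at least $\delta N_k/2$ indices $t'<N_k$ satisfy $|t-t'|\le\delta N_k$. One of them has $\|v_{t'}-y_k\|^2\le2Q_k(y_k)/\delta$. Therefore
\[
\max_{t\le N_k}\|u_t-y_k\|\le C'\delta+2W_k+\sqrt{D_k}+\sqrt{2Q_k(y_k)/\delta}.
\]
As $\delta$ is arbitrary, $\max_t\|u_t-y_k\|\to0$ and $\max_t\|v_t-y_k\|\to0$. In particular, $x_k-y_k\to0$ and $x_{k+1}-x_k\to0$. With $\bar a_k\triangleq\frac1{N_k}\sum_ta_t'$, \eqref{drift} now yields $\gamma\bar a_k+\bar v_k-z_k\to0$.

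{\em Step 3: the limit.} Let $(x_k,z_k)\to(\bar x,\bar z)$ along a subsequence, and put $\bar a\triangleq(\bar z-\bar x)/\gamma$. Along this subsequence $\bar a_k\to\bar a$, $y_k\to\bar x$, and $b_k\to-\bar a$. Thus $-\bar a\in B(\bar x)$. For any $y$ and $a\in A(y)$,
\[
0\le\frac1{N_k}\sum_t\ip{a_t'-a}{v_t-y}\longrightarrow\ip{\bar a-a}{\bar x-y},
\]
so $\bar a\in A(\bar x)$ by maximality. Hence $(\bar x,\bar a)$ is a solution pair. The sequence $\Phi_k(\bar x,\bar a)$ converges and has a subsequence tending to zero. Therefore $x_k\to\bar x$ and $y_k\to\bar x$.
\end{proof}

We now turn to rates, which follow by summing \eqref{key}.

\begin{lemma}\label{lem:sum}
Suppose $N_k\ge4(1+\gamma L)$ for $k_0\le k<K$, and $\sum_{k=k_0}^{K-1}\theta_k\le\frac14$.

\noindent(a) $\sum_{k=k_0}^{K-1}\E\,\Err_k(x^*)\le\E V_{k_0}$.

\noindent(b) If $x^*\in\Y$, then with $\Gamma\triangleq2R^2+\E\sup_{y\in\Y,\,a\in A(y)}\Phi_{k_0}(y,a)$,
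\[
\E\sup_{y\in\Y,\,\zeta\in T(y)}\ \sum_{k=k_0}^{K-1}\ip{\zeta}{y_k-y}\le\frac{3\Gamma}{2\gamma}.
\]
\end{lemma}
\begin{proof}
By \eqref{fejer}, $\E V_k\le e^{1/2}\E V_{k_0}\le2\E V_{k_0}$, so (a) follows from \eqref{noise}.

For (b), note that $\E V_{k_0}\le\Gamma$. The vector $\Xi\triangleq\sum_{k}\eta_k\sum_tw_{k,t}'$ is a sum of martingale differences, so \eqref{noise} gives $\E\|\Xi\|^2\le\Gamma/12$. Let $y\in\Y$ and $\zeta=a+b$ with $a\in A(y)$ and $b\in B(y)$. Monotonicity of $B$ gives $\ip\zeta{y_k-y}\le\ip{a+b_k}{y_k-y}$. Summing \eqref{key}, we get
\[
2\gamma\sum_k\ip\zeta{y_k-y}\le\Phi_{k_0}(y,a)+\sum_k\Err_k(x^*)+2\ip{\Xi}{y-x^*}.
\]
Since $\|y-x^*\|\le2R$, the expected supremum of the right side is at most $2\Gamma+4R\sqrt{\Gamma/12}\le3\Gamma$.
\end{proof}

\begin{proposition}[{\bf Rate statement without problem parameters}]\label{prop:any}
Under the conditions of Theorem~\ref{thm:as}, $\E[G_R(\bar y_K)]=\OO(1/K)$ for every $R>0$ such that $\Y$ contains a solution.
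\end{proposition}
\begin{proof}
Choose $k_0$ such that Lemma~\ref{lem:sum} applies for every $K>k_0$. For each of the finitely many $k<k_0$, we have $\ip\zeta{y_k-y}\le(\|a\|+\|b_k\|)\|y_k-y\|$. This has an integrable supremum because $A$ is bounded on $\Y$. Hence $K\,\E[G_R(\bar y_K)]$ is bounded.
\end{proof}

For example, $\gamma=1$ and $N_k=\lceil(k+1)\ln^2(k+2)\rceil$ give a.s.\ convergence and a gap of $\epsilon$ from $\OO(1/\epsilon)$ resolvents and $\OO(\epsilon^{-2}\ln^2(1/\epsilon))$ samples. The constants here depend on the problem and may be large. The optimal dependence comes from the following tuning.

Given $x_0$, $R$, $\sigma$, and $0<\epsilon\le Rh(R)$, let {\bf SDRS}$(x_0,R,\epsilon,\sigma)$ denote the run with $H\triangleq h(R)$, $r\triangleq r(\epsilon)$, $L=h(r)/r$, $M=h(r)$, and
\begin{align}\label{tuning}
\gamma=\frac RH,\qquad K=\left\lceil\frac{RH}\epsilon\right\rceil,\qquad
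N_k\equiv N=\left\lceil4(1+\gamma L)+\frac{K(16M^2+48\sigma^2)}{H^2}\right\rceil .
\end{align}
It starts from $z_0=x_0+\gamma g_0$, where $g_0$ is the mean of $N$ samples at $x_0$, and returns $\bar y_K$. Thus the outer steplength is set by $h$ at the scale $R$, and the inner steplength by $h$ at the smaller scale $r(\epsilon)$.

\begin{theorem}[{\bf Optimal complexity under monotonicity}]\label{thm:main}
Let $0<\epsilon\le Rh(R)$.

\noindent(a) {\bf SDRS}$(x_0,R,\epsilon,\sigma)$ uses $\lceil Rh(R)/\epsilon\rceil$ resolvents and at most $246\,\Lambda(R,\epsilon)+576\,\sigma^2R^2/\epsilon^2$ samples.

\noindent(b) If $\|x_0-x^*\|\le R$ for some $x^*\in\X^*$ and $\sigma=\sigma_R$, then $\E[G_R(\bar y_K)]\le12Rh(R)/K\le12\epsilon$.
\end{theorem}
\begin{proof}
(a) The number of samples is $(2K+1)N\le3KN$. We have $K\le2RH/\epsilon\le2\Lambda(R,\epsilon)$ and $L/\epsilon=M^2/\epsilon^2=1/r^2$. Therefore
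\[
KN\le5K+\frac{4KRL}{H}+\frac{K^2(16M^2+48\sigma^2)}{H^2}\le(10+8+64)\Lambda(R,\epsilon)+\frac{192\sigma^2R^2}{\epsilon^2}.
\]
(b) Condition \eqref{sigma} holds, and \eqref{tuning} gives the hypotheses of Lemma~\ref{lem:sum} with $k_0=0$. Write $g_0=a^0+w$ with $a^0\in A(x_0)$. Since $\nu_1^2\E\|x_0\|^2+\nu_2^2\le2\sigma^2$, we have $\gamma^2\E\|w\|^2\le2\gamma^2\sigma^2/N\le R^2/24$. By \eqref{conc}, for any $y$ and $a\in A(y)$,
\begin{align}\label{init}
\|z_0-y-\gamma a\|\le\|x_0-y\|+\max\{R,\|x_0-y\|\}+\gamma\|w\| .
\end{align}
Hence $\Gamma\le2R^2+R^2+(2+24^{-1/2})^2R^2\le8R^2$. Lemma~\ref{lem:sum}(b) gives $\E[G_R(\bar y_K)]\le12R^2/(\gamma K)=12RH/K$.
\end{proof}

\subsection{Convergence analysis under strongly monotone $A$}
In this subsection $A$ is $\mu$-strongly monotone with $\mu>0$. This forces $h(s)\ge\mu s$.

\begin{lemma}\label{lem:contract}
Suppose $\E\|x_0-x^*\|^2\le R^2$, \eqref{sigma} holds, and $0<\epsilon\le Rh(R)$. Then the output of {\bf SDRS}$(x_0,R,\epsilon,\sigma)$ satisfies $\E\|\bar y_K-x^*\|^2\le40\epsilon/\mu$.
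\end{lemma}
\begin{proof}
The bound $\gamma^2\E\|w\|^2\le R^2/24$ holds as before. By \eqref{init} and Minkowski's inequality,
\[
\E V_0\le2R^2+R^2+(1+\sqrt2+24^{-1/2})^2R^2\le10R^2 .
\]
We have $\gamma\mu\le1$ and $\|y_k-x^*\|^2\le2Q_k(x^*)+2Q_k(y_k)$. Summing \eqref{key} at $(x^*,a^*)$ and using Lemma~\ref{lem:sum}(a), we obtain
\[
\frac{\gamma\mu}2\sum_{k<K}\E\|y_k-x^*\|^2\le\sum_{k<K}\E\left[2\gamma\mu Q_k(x^*)+Q_k(y_k)\right]\le2\E V_0\le20R^2 .
\]
The claim follows from Jensen's inequality and $R^2/(\gamma K)\le\epsilon$.
\end{proof}

\begin{theorem}[{\bf Complexity under strong monotonicity}]\label{thm:strong}
Let $\|x_0-x^*\|\le R$, $\sigma_*^2\ge\nu_2^2+2\nu_1^2\|x^*\|^2$, and $0<\epsilon<R^2$. Put $S\triangleq\lceil\log_2(R/\sqrt\epsilon)\rceil$, $R_j\triangleq2^{-j}R$, and $\sigma_j^2\triangleq\sigma_*^2+2\nu_1^2R_j^2$. Let $\xi_0=x_0$, and let $\xi_{j+1}$ be the output of {\bf SDRS}$(\xi_j,R_j,\mu R_j^2/160,\sigma_j)$.

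\noindent(a) $\E\|\xi_S-x^*\|^2\le\epsilon$, and computing $\xi_S$ takes
\[
\OO\Big(\sum_{j<S}\frac{h(R_j)}{\mu R_j}\Big)\mbox{ resolvents}\quad\mbox{and}\quad
\OO\Big(\sum_{j<S}\Lambda(R_j,\mu R_j^2)+\frac{\nu_1^2S}{\mu^2}+\frac{\sigma_*^2}{\mu^2\epsilon}\Big)\mbox{ samples}.
\]
\noindent(b) If $h(s)\le Ls+M$, these counts are
\[
\OO\Big(\frac{LS}\mu+\frac M{\mu\sqrt\epsilon}\Big)\qquad\mbox{and}\qquad
\OO\Big(\Big(\frac L\mu+\frac{\nu_1^2}{\mu^2}\Big)S+\frac{M^2+\sigma_*^2}{\mu^2\epsilon}\Big).
\]
\end{theorem}
\begin{proof}
(a) Lemma~\ref{lem:contract} and induction give $\E\|\xi_j-x^*\|^2\le R_j^2$. Add the costs from Theorem~\ref{thm:main}(a), using $h(R_j)\ge\mu R_j$, $r(\mu R_j^2)\le160\,r(\mu R_j^2/160)$, and $\sum_{j<S}R_j^{-2}\le2/\epsilon$.

(b) From $\delta\le Lr(\delta)^2+Mr(\delta)$ we get $r(\delta)^{-2}\le2L/\delta+4M^2/\delta^2$ for all $\delta>0$. Thus $\Lambda(R_j,\mu R_j^2)\le2L/\mu+4M^2/(\mu R_j)^2$, and the remaining sums are geometric.
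\end{proof}

For $M=0$ this is a linear rate in resolvents with $\OO(1/\epsilon)$ samples, as in~\cite{CS}. For $M>0$ the mean-squared error is $\OO(1/K^2)$ after $K$ resolvents, still with $\OO(1/\epsilon)$ samples.

\subsection{Residual analysis under uniformly continuous $A$}
We return to merely monotone $A$ and suppose that $h(0)=0$, so that $A$ is single-valued. We use Lemma~\ref{lem:contract} within the recursive regularization framework of~\cite{AZ,CL,JLZ,Ala}.

Let $\|x_0-x^*\|\le R$ for some $x^*\in\X^*$, let $0<\epsilon\le h(R)$, and let $S\ge0$ be the least integer with $h(2^{-S}R)\le\epsilon$. Define
\[
\mu_j\triangleq2^j\epsilon/R,\qquad\kappa_j\triangleq\min\{(j+1)^2,S+1\},\qquad\rho_j\triangleq2^{-j}R/\kappa_j .
\]
Set $\xi_0=c_0=x_0$. For $0\le j<S$, let $\xi_{j+1}$ be the output of {\bf SDRS}$(\xi_j,\rho_j,\mu_j\rho_j^2/2560,\sigma_R)$ applied to $A+\mu_j(\cdot-c_j)$ and $B$, with the modulus $h_j(s)\triangleq h(s)+\mu_js$. Then set $c_{j+1}:=(c_j+\xi_{j+1})/2$. Finally, let $g$ be the mean of $\lceil1+2\sigma_R^2/\epsilon^2\rceil$ samples of $A$ at $\xi_S$, and return
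\[
\hat x:=(\Id+\mu_S^{-1}B)^{-1}(c_S-g/\mu_S).
\]

\begin{theorem}[{\bf Residual complexity}]\label{thm:res}
The output satisfies $\E[\res(\hat x)^2]\le(12\epsilon)^2$.

\noindent(a) The number of resolvents is $\OO\big(1+\epsilon^{-1}\sum_{j<S}\kappa_jh(\rho_j)\big)$, which is $\OO\big((S+1)^2h(R)/\epsilon\big)$. The number of samples is
\[
\OO\Big(1+\sum_{j<S}\Lambda(\rho_j,\rho_j\epsilon/\kappa_j)+(S+1)^3\sigma_R^2/\epsilon^2\Big).
\]
\noindent(b) Suppose $h(s)\le Ls^\alpha$ with $\alpha\in(0,1]$, and let $q\triangleq LR^\alpha/\epsilon$. Then the scheme uses $\OO(q)$ resolvents and $\OO\big(q^{2/(1+\alpha)}+\sigma_R^2\epsilon^{-2}\ln^3(2q)\big)$ samples, with constants depending only on $\alpha$.
\end{theorem}
\begin{proof}
Write $\|X\|_{L^2}\triangleq(\E\|X\|^2)^{1/2}$. Let $p_j$ be the zero of $T_j\triangleq T+\mu_j(\cdot-c_j)$. By \eqref{firm}, $\|p_0-x_0\|\le R=\rho_0$. Since $T_{j+1}=T_j+\mu_j(\cdot-\xi_{j+1})$, we have $p_{j+1}=(\Id+\mu_j^{-1}T_j)^{-1}(\xi_{j+1})$. Thus \eqref{firm} also gives
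\begin{align}\label{move}
\max\{\|p_{j+1}-p_j\|,\|p_{j+1}-\xi_{j+1}\|\}\le\|\xi_{j+1}-p_j\| .
\end{align}
We claim that for $j\le S$,
\[
\|\xi_j-p_j\|_{L^2}\le\rho_j,\qquad\|p_j-x_0\|_{L^2}\le R+\tfrac18\textstyle\sum_{i<j}\rho_i\le2R .
\]
This holds for $j=0$. If it holds for some $j<S$, then $\sigma_R$ satisfies \eqref{sigma} in stage $j$, and Lemma~\ref{lem:contract} gives $\|\xi_{j+1}-p_j\|_{L^2}\le\rho_j/8\le\rho_{j+1}$. The claim for $j+1$ follows from \eqref{move}.

Let $\zeta_j\triangleq\mu_j(c_j-p_j)\in T(p_j)$. Then $\|\zeta_0\|\le\epsilon$ and $\zeta_{j+1}-\zeta_j=\mu_j(\xi_{j+1}+p_j-2p_{j+1})$. By \eqref{move}, $\|\zeta_{j+1}-\zeta_j\|_{L^2}\le\mu_j\rho_j/4=\epsilon/(4\kappa_j)$. As $\sum_{j<S}1/\kappa_j\le3$, we get $\|\zeta_S\|_{L^2}\le2\epsilon$.

By \eqref{conc} and the choice of $S$, $h(s)\le\epsilon+\mu_Ss$. Moreover, $\mu_S\rho_S\le\epsilon$ and $\|g-A(\xi_S)\|_{L^2}\le\epsilon$. Hence $\Delta\triangleq\|g-A(p_S)\|$ satisfies $\|\Delta\|_{L^2}\le3\epsilon$. Since $p_S=(\Id+\mu_S^{-1}B)^{-1}(c_S-A(p_S)/\mu_S)$, we have $\mu_S\|\hat x-p_S\|\le\Delta$. The set $T(\hat x)$ contains
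\[
A(\hat x)-g+\mu_S(c_S-\hat x)=[A(\hat x)-A(p_S)]+[A(p_S)-g]+\mu_S(p_S-\hat x)+\zeta_S .
\]
The norm of this vector is at most $\epsilon+3\Delta+\|\zeta_S\|$, which proves the residual bound.

(a) For $j<S$ we have $h(2^{-j}R)>\epsilon$. By \eqref{conc}, $\mu_js\le h(s)$ for $s\le2^{-j}R$, so $h_j\le2h$ on $[0,\rho_j]$. The accuracy parameter of stage $j$ is $\rho_j\epsilon/(2560\kappa_j)$. By Theorem~\ref{thm:main}(a), the stage uses $\OO(\kappa_jh(\rho_j)/\epsilon)$ resolvents and $\OO(\Lambda(\rho_j,\rho_j\epsilon/\kappa_j)+\kappa_j^2\sigma_R^2/\epsilon^2)$ samples. Summing over $j$ and adding the last step proves (a).

(b) Let $q_j\triangleq\kappa_jL\rho_j^\alpha/\epsilon\le(j+1)^22^{-j\alpha}q$. Then $\kappa_jh(\rho_j)/\epsilon\le q_j$ and $\Lambda(\rho_j,\rho_j\epsilon/\kappa_j)\le q_j^{2/(1+\alpha)}$. Both bounds are summable in $j$, and $S\le1+\alpha^{-1}\log_2q$.
\end{proof}

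\noindent{\bf Remark.} (a) {\em Lipschitz maps.} For $\alpha=1$, the sample bound has the order obtained in~\cite{JLZ} under bounded variance, and we do not claim that its logarithmic factor is optimal. By part (a), the resolvent count is $\OO(\epsilon^{-1}h(R)\ln^2(2LR/\epsilon))$. For a given $h(R)$, it therefore grows only logarithmically in the Lipschitz constant.

\noindent(b) {\em H\"older maps.} The residual is $\OO(1/K)$ after $K$ resolvents for every H\"older exponent. Theorem~\ref{thm:lowres} shows that this is optimal.

\section{Lower Complexity Bounds}\label{sec:lower}
In this section, a {\em scheme} is any rule whose queries and output $\hat x$ are measurable functions of earlier answers and an independent random seed. We take $x_0=0$ and $B=\mathcal N_\X$ for a nonempty compact convex set $\X\subseteq\Y$. Every resolvent of $B$ is then the projection $\Pi_\X$, and a solution exists. If $\hat x\notin\X$, then $G_R(\hat x)=\infty$, as seen by testing with $y=\Pi_\X(\hat x)$ and large multiples of the normal vector $\hat x-y$.

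The constructions are chains in the tradition of~\cite{NY}. From Woodworth and Srebro~\cite{WS} we take the ideas of separating odd and even links and of hiding random directions behind a small tolerance. From~\cite{ACDFSW} we take the idea of concealing information behind a rare event. The following standard fact is used repeatedly.

\begin{lemma}\label{lem:hide}
Let $e_1,\dots,e_m$ be a uniformly random orthonormal system in $\Real^d$, $d>m$. Let $p$ be a function of $e_1,\dots,e_k$ and an independent seed. Then $\mathbb P(|\ip{e_i}p|>\tau\|p\|)\le1/(\tau^2(d-m))$ for all $i>k$ and $\tau>0$.
\end{lemma}
\begin{proof}
Given the seed and $e_1,\dots,e_k$, the vector $e_i$ is uniform on the unit sphere of a $(d-k)$-dimensional subspace. The conditional mean of $\ip{e_i}p^2$ is thus at most $\|p\|^2/(d-k)$. Apply Markov's inequality.
\end{proof}

\subsection{Resolvent complexity}
On $\Real^d\times\Real^d$, let $\mathbf J(u,v)\triangleq(v,-u)$. To cover every modulus, we need a bounded monotone map that agrees with $\mathbf J$ near the origin.

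\begin{lemma}\label{lem:ext}
There is a monotone map $A_0$ on $\Real^{2d}$ such that $A_0(x)=\mathbf Jx$ for $\|x\|\le1$, and $\|A_0(x)-A_0(x')\|\le10\min\{1,\|x-x'\|\}$ for all $x,x'$.
\end{lemma}
\begin{proof}
With $s\triangleq\|x\|$, define
\[
A_0(x)\triangleq\begin{cases}\mathbf Jx,&s\le1,\\ (1-(s-1)^2)\mathbf Jx+3(s-1)x/s,&1\le s\le2,\\ 3x/s,&s\ge2.\end{cases}
\]
This map is continuous and has norm at most $5$. Off the spheres $s=1$ and $s=2$, its Jacobian has norm at most $8$. The quadratic form of the Jacobian is nonnegative for $s<1$ and for $s>2$. For $1<s<2$, consider a direction whose components along $x$ and orthogonal to $x$ have lengths $d_1$ and $d_2$. Since $\mathbf Jx\perp x$, the form is at least
\[
3d_1^2-2s(s-1)d_1d_2+3\,\frac{s-1}s\,d_2^2,
\]
which is nonnegative because $s^3(s-1)\le9$. A segment meets the two spheres in finitely many points, so integrating along segments proves both claims.
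\end{proof}

\begin{theorem}[{\bf Lower bound on resolvents}]\label{thm:lowres}
Let $h$ be a modulus, $R>0$, and $K\ge1$. In each case below, and for all large even $n$, there is a monotone map $A$ on $\Real^n$ with modulus $h$ and the following property. For every scheme that knows $A$ and evaluates at most $K$ resolvents, there is a set $\X\subseteq\Y$ for which the stated bounds hold with probability at least $\frac34$.

\noindent(a) $G_R(\hat x)\ge\dfrac{Rh(R)}{320K}$ and $\res(\hat x)\ge\dfrac{h(R)}{640K}$.

\noindent(b) If $\mu>0$, $h(s)\ge2\mu s$ for all $s$, and $\rho\in(0,R]$, then $A$ is $\mu$-strongly monotone and
\[
\|\hat x-x^*\|\ge\frac\rho4\exp\left(-\frac{80K\mu\rho}{h(\rho)}\right).
\]
\end{theorem}
\begin{proof}
{\em The sets.} Let $n=2d$, $m\triangleq4K$, and $c\triangleq1/(2\sqrt m)$. Draw $e_1,\dots,e_m$ as in Lemma~\ref{lem:hide}, and write $u^i\triangleq\ip{e_i}u$. For $\tau\ge0$, let $\X^\tau\triangleq\mathcal U\times\mathcal V$, where
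\begin{align*}
\mathcal U&\triangleq\{u:\ \|u\|\le\tfrac12,\ u^1=c,\ |u^i-u^{i+1}|\le\tau\mbox{ for }i=2,4,\dots,m-2\},\\
\mathcal V&\triangleq\{v:\ \|v\|\le\tfrac12,\ |v^i+v^{i+1}|\le\tau\mbox{ for }i=1,3,\dots,m-1\}.
\end{align*}
On $\X^\tau$ we have $A_0=\mathbf J$. We work with $\X^\tau$ and rescale at the end.

{\em What $K$ projections reveal.} Fix $\tau>0$. Simulate the scheme, answering its $k$th query with the projection onto the larger set obtained by dropping all constraints that involve an index above $2k$. By induction, the $k$th query is a function of the seed and $e_1,\dots,e_{2k-2}$. The $u$-part of the answer depends only on the seed and $e_1,\dots,e_{2k-1}$, while the constraints dropped from $\mathcal U$ involve only indices $i\ge2k$. The $v$-part depends only on the seed and $e_1,\dots,e_{2k}$, while the constraints dropped from $\mathcal V$ involve only indices $i\ge2k+1$.

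Both parts have norm at most $\frac12$. By Lemma~\ref{lem:hide} and a union bound, if $d$ is large in terms of $m$ and $\tau$, then with probability at least $\frac34$ every answer satisfies the dropped constraints and the output $\hat x=(\hat u,\hat v)$ satisfies
\begin{align}\label{unseen}
|\hat u^i|\le\tau\|\hat u\|\qquad\mbox{for all }i>m/2 .
\end{align}
A projection onto a superset of $\X^\tau$ that lands in $\X^\tau$ is the projection onto $\X^\tau$. On this event the simulation therefore coincides with the true run. By averaging, there is a fixed system $e_1,\dots,e_m$ for which the true output satisfies \eqref{unseen} with probability at least $\frac34$.

(a) Let $\tau\triangleq c/(2m)$. We may assume $\hat x\in\X^\tau$, since otherwise both error measures are infinite. The point $y=(u',v')$ with $u'\triangleq c\sum_ie_i$ and $v'\triangleq c\sum_i(-1)^{i+1}e_i$ lies in $\X^\tau$. By the constraints and \eqref{unseen},
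\begin{align*}
\ip{A_0(y)}{\hat x-y}&=\ip{v'}{\hat u}-\ip{u'}{\hat v}\\
&=c\Big(\hat u^1-\hat u^m-\sum_{i<m\ \mathrm{even}}(\hat u^i-\hat u^{i+1})-\sum_{i\ \mathrm{odd}}(\hat v^i+\hat v^{i+1})\Big)\ge c(c-m\tau)=\frac1{32K}.
\end{align*}
Now take $\X\triangleq R\X^\tau$ and $A(x)\triangleq\frac{h(R)}{10}A_0(x/R)$, which has modulus $h$ by \eqref{conc}. This rescaling multiplies the bound by $Rh(R)/10$. Monotonicity of $T$ gives $G_R(\hat x)\le2R\,\res(\hat x)$ on $\X$, and (a) follows.

(b) Let $\lambda\triangleq20\mu\rho/h(\rho)$, and consider $A_0+\lambda\Id$ on $\X^\tau$. Define $\phi\in(0,\lambda]$ by $\sinh\phi=\lambda$. For $\tau=0$, the solution $(u,v)$ has both parts in the span of the $e_i$, with coordinates
\[
u^i=c\,\frac{\cosh(\phi(m-2\lfloor i/2\rfloor))}{\cosh(\phi m)}\quad(1\le i\le m),\qquad
v^i=-v^{i+1}=c\,\frac{\sinh(\phi(m-i))}{\cosh(\phi m)}\quad(i\mbox{ odd}).
\]
Indeed, all coordinates are bounded by $c$, so this point lies in $\X^0$. The addition formulas for $\sinh$ and $\cosh$ give
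\[
v^i+v^{i+1}+2\lambda u^i=0\ \ (i<m\mbox{ even}),\qquad v^m+\lambda u^m=0,\qquad u^{i+1}-u^i+2\lambda v^i=0\ \ (i\mbox{ odd}).
\]
These identities say that $(v+\lambda u,-u+\lambda v)$ is orthogonal to $\X^0-\X^0$, so the point is the solution. Note that $u^i\ge ce^{-\lambda m}$ for all $i$.

For $\tau>0$, uniqueness and reflection symmetry place both parts of the solution in the same span. Its coordinates therefore do not depend on $d$ or on the system $\{e_i\}$. As $\tau\downarrow0$, every cluster point of the solutions lies in $\X^0$ and solves the problem there, because $\X^0\subseteq\X^\tau$. We can thus fix $0<\tau\le0.1\,ce^{-\lambda m}$, independently of $d$, such that the solution has $u^i\ge0.9\,ce^{-\lambda m}$ for all $i$.

If $\|\hat u\|>1$, the error exceeds $\frac12$. Otherwise \eqref{unseen} shows that it is at least $0.8\,ce^{-\lambda m}\sqrt{m/2}\ge\frac14e^{-\lambda m}$. Finally, take $\X\triangleq\rho\X^\tau$ and
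\[
A(x)\triangleq\tfrac{h(\rho)}{20}(A_0+\lambda\Id)(x/\rho)=\tfrac{h(\rho)}{20}A_0(x/\rho)+\mu x .
\]
This map is $\mu$-strongly monotone and varies by at most $h(s)/2+\mu s\le h(s)$ over distance $s$. Distances are multiplied by $\rho$, and $\lambda m=80K\mu\rho/h(\rho)$.
\end{proof}

Part (a) matches Theorem~\ref{thm:main} for every $h$, and Theorem~\ref{thm:res}(b) for $h(s)=Ls^\alpha$. By part (b), a mean-squared error of $\epsilon$ requires
\[
K\ge\frac{h(\rho)}{80\mu\rho}\ln\frac{\rho}{5\sqrt\epsilon}\qquad\mbox{for every }\rho\in(0,R].
\]
Suppose $h(s)=Ls+M$ with $L\ge2\mu$, and $R\ge15\sqrt\epsilon$. The choices $\rho=R$ and $\rho=15\sqrt\epsilon$ then match the two terms of the resolvent count in Theorem~\ref{thm:strong}(b).

\subsection{Sample complexity}
Bounds of the next type are classical for the standard moduli~\cite{NY}. We prove a version for every modulus that also counts distinct query points.

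\begin{theorem}[{\bf Lower bound on samples}]\label{thm:lowsamp}
Let $h$ be a modulus, $\nu_1>0$, $\nu_2\ge0$, $\X=\Y$, and $0<\epsilon\le Rh(R)/288$. Suppose that in every dimension some scheme draws at most $N$ samples, at no more than $N'$ distinct points, and achieves $\E[G_R(\hat x)]\le\epsilon$ whenever Assumptions~\ref{as:op} and~\ref{as:noise} hold. Then, however many resolvents it uses,
\[
\min\{N,N'\}\ge\frac{\Lambda(R,\epsilon)}{288}\qquad\mbox{and}\qquad N\ge\frac{\sigma_R^2R^2}{2^{19}\epsilon^2}.
\]
\end{theorem}
\begin{proof}
{\em First bound.} We may assume $N'\le N$. Let $m\triangleq N'+1$ and $\mathcal S\triangleq\{p\in\Real^m_+:\sum_ip_i\le1\}$, and define $C$ by $(Cp)_i\triangleq\sum_{l\le i}p_l$. Then $\ip{Cp}p=\frac12\|p\|^2+\frac12(\sum_ip_i)^2$. Hence $\Psi\triangleq(C+\mathcal N_{\mathcal S})^{-1}$ is a monotone, $2$-Lipschitz map from $\Real^m$ to $\mathcal S$. It fixes the last coordinate vector, because $C$ does. It also has the chain property
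\begin{align}\label{chain}
\xi_i=\xi_{i-1}\quad\Longrightarrow\quad\Psi_i(\xi)=0 .
\end{align}
To see this, let $p=\Psi(\xi)$ and suppose $p_i>0$. Mass can then be moved from $i$ to $i-1$ within $\mathcal S$, so $(\xi-Cp)_{i-1}\le(\xi-Cp)_i$. This means $p_i\le\xi_i-\xi_{i-1}$, which proves \eqref{chain}.

Let $\rho\triangleq R/(2\sqrt m)$, and let $U$ have columns $e_1,\dots,e_m\in\Real^n$ drawn as in Lemma~\ref{lem:hide}. Define
\[
F(\xi)\triangleq\tfrac12h(\rho)\Psi(\xi/\rho+2\cdot\mathbf 1),\qquad A(x)\triangleq UF(U^{\mathsf T}x).
\]
Then $A$ is monotone and has modulus $h$ by \eqref{conc}. The point $y\triangleq\rho(e_m-2\sum_ie_i)$ lies in $\Y$ and satisfies $A(y)=\frac12h(\rho)e_m$. Therefore
\begin{align}\label{testgap}
G_R(\hat x)\ge\tfrac12h(\rho)\left(\rho+\ip{e_m}{\hat x}\right).
\end{align}

Let $[x]$ be obtained from $U^{\mathsf T}x$ by zeroing all entries of magnitude at most $\tau\|x\|$, and put $g(x)\triangleq UF([x])$. The oracle returns $g(x)+\omega(A(x)-g(x))/\pi$, where $\omega$ is a fresh Bernoulli variable with mean $\pi\triangleq1/(8N+8)$. It is unbiased, with variance at most $(h(\rho)/\rho)^2m\tau^2\|x\|^2/\pi$. Fix $\tau\in(0,\rho/(2R)]$ so small that this is at most $\nu_1^2\|x\|^2$.

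Simulate the scheme, answering every query at its $k$th distinct point $x$ with $UF(\xi)$, where $\xi$ is $[x]$ with the entries $i\ge k$ zeroed. By \eqref{chain} and induction, the $k$th point depends only on the seed and $e_1,\dots,e_{k-1}$, and its answer only on the seed and $e_1,\dots,e_k$. For large $n$, Lemma~\ref{lem:hide} shows that the following hold together with probability at least $\frac34$:
\begin{itemize}
\item all $N$ Bernoulli variables vanish;
\item for each $k$, the $k$th point satisfies $|\ip{e_i}x|\le\tau\|x\|$ for all $i\ge k$;
\item the output satisfies $|\ip{e_m}{\hat x}|\le\tau\|\hat x\|$.
\end{itemize}
On this event the simulation is the true run, and $G_R(\hat x)\ge\rho h(\rho)/4$, either by \eqref{testgap} or because $\hat x\notin\X$. Since $G_R\ge0$, averaging over $U$ gives $\rho h(\rho)\le6\epsilon$. Thus $\rho\le6r(\epsilon)$ and $N'+1=R^2/(4\rho^2)\ge\Lambda(R,\epsilon)/144$. The first bound follows because $\Lambda(R,\epsilon)\ge288$.

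{\em Second bound.} Let $n=1$ and $\beta\triangleq32\epsilon/R$. Consider
\[
A_1(x)\triangleq-\beta,\qquad A_2(x)\triangleq\beta\,\Pi_{[-1,1]}(4x/R-2),
\]
each observed with Gaussian noise of variance $\nu_1^2x^2+\nu_2^2$. Both maps have modulus $h$, since $4\beta\le h(R)$. Testing with $y=R$ and $y=3R/4$ shows that the gap is at least $4\epsilon$ under $A_1$ if $\hat x\le7R/8$, and under $A_2$ otherwise. The two laws of $\hat x$ are therefore at total variation distance at least $\frac12$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $\frac12$.

The two maps differ by at most $2\beta$, and only where $x>R/4$. There the variance is at least $\sigma_R^2/128$. By the chain rule, the divergence is at most $256\beta^2N/\sigma_R^2$, which gives the second bound.
\end{proof}

\noindent{\bf Comment.} The scheme of~\cite{CS} samples $A$ at two points per resolvent. By Theorem~\ref{thm:lowsamp}, any scheme that uses a bounded number of points per resolvent needs $\Omega(\Lambda(R,\epsilon))$ resolvents, for all dimension-independent batch sizes. The separation in Table~\ref{tab} therefore cannot be closed by a sharper analysis of such schemes.

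\section{Concluding remarks}
For monotone stochastic generalized equations, a gap of $\epsilon$ requires $\Theta(Rh(R)/\epsilon)$ resolvents and $\Theta(\Lambda(R,\epsilon)+\sigma_R^2R^2/\epsilon^2)$ samples in high dimension, and one scheme attains both counts. The regularity of $A$ at small scales affects only the number of samples. Without any tuning, the same scheme converges a.s.\ and retains the $\OO(1/K)$ rate. We have not determined whether the optimal dependence on $h$, $R$, and the noise level can be attained without knowing them, or whether the factor $(S+1)^2$ in Theorem~\ref{thm:res}(a) is necessary for general moduli.

\end{document}
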